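# Proper Learning of Functions of $k$ Bounded-Width CNF Formulas under Smooth Distributions: Nearly Tight Bounds under Randomized ETH

Claude

*Autonomous unpublished manuscript*

Sakai, Takimoto, and Maruoka showed that, for constant $k$, functions of $k$ terms are properly learnable in polynomial time under smooth distributions. A term is a CNF formula of width 1. We show that, assuming the randomized exponential time hypothesis, their result extends to no larger width. For all constants $k,w\ge2$, properly learning functions of $k$ CNF formulas of width $w$ to error $\varepsilon$ requires time $\exp(\Omega(\log^w(1/\varepsilon)/\log\log(1/\varepsilon)))$, even under the uniform distribution and with membership queries. The class is nevertheless improperly learnable in polynomial time under every distribution. We also give a proper algorithm that uses labeled examples from any $p$-smooth distribution and runs in time $n^{O(1)}\exp(O(N^w\log N))$, where $N=p^{-1}\ln(8/(\varepsilon p))$. Under the same hypothesis, its exponent is optimal up to a factor $O(\log^2N)$.

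## 1. INTRODUCTION

A class of functions may be easy to learn and yet become hard when the hypothesis must belong to the class, that is, when learning must be proper. The standard example is $k$-term DNF (Pitt and Valiant, 1988). More generally, let $\mathscr G_k$ be the class of all Boolean functions of $k$ variables, and let $\mathscr C_w$ be the class of $w$-CNF formulas, whose clauses have at most $w$ literals. We study the compositions

$$\mathscr F_{k,w}=\mathscr G_k\circ\mathscr C_w^{\,k}=\{g(C_1,\dots,C_k)\mid g\in\mathscr G_k,\ C_1,\dots,C_k\in\mathscr C_w\}$$

for constants $k$ and $w$. The members of $\mathscr F_{k,1}$ are the functions of $k$ terms.

Blum and Singh (1990) gave an improper distribution-free algorithm for $\mathscr F_{k,1}$. Proper distribution-free learning of this class is NP-hard for $k\ge2$; see Ghoshal and Saket (2019) for a much stronger statement. Sakai, Takimoto, and Maruoka (1999) showed that the hardness disappears under $p$-smooth distributions, in which changing one bit lowers the probability of a vector by a factor of at most $1/p$. Their proper algorithm is polynomial in $n$, $1/\varepsilon$, and $1/p$.

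There are reasons to expect the same for every width. The class $\mathscr C_w$ is properly learnable, and $\mathscr F_{k,w}$ is improperly learnable, in polynomial time under every distribution. Moreover, the two lemmas behind the algorithm of Sakai *et al.* are not specific to terms. Their Expansion Lemma concerns only $g$, and their Selection Lemma holds for sets of clauses just as for sets of literals.

Our main result is that the extension fails already for $k=w=2$ and the uniform distribution. Let $\mu_p$ be the product distribution in which each variable is 1 with probability $p/(1+p)$. It is $p$-smooth, and $\mu_1$ is uniform. Put

$$N=N(\varepsilon,p)=\frac1p\ln\frac8{\varepsilon p}.$$

We write ETH for the exponential time hypothesis.

**THEOREM 1.** *Fix $k,w\ge2$. The following hold even for learners that use membership queries.*

(i) *Assume randomized ETH. There is $c>0$ such that, for every rational-valued $p=p(n)$ computable in time $n^{O(1)}$ with $(\ln n)/n\le p\le1$, no algorithm properly learns $\mathscr F_{k,w}$ under $\mu_p$, for all $\varepsilon$, in time*

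$$n^{O(1)}\exp(cN^w/\ln N).$$

*For the uniform distribution, this remains true if only $\varepsilon=1/n$ is required.*

(ii) *Unless $\mathrm{RP}=\mathrm{NP}$, no algorithm properly learns $\mathscr F_{k,w}$ under $\mu_{1/n}$ in time polynomial in $n$ and $1/\varepsilon$.*

**THEOREM 2.** *Fix $k,w\ge1$. Given $p$ and labeled examples from an unknown $p$-smooth distribution, $\mathscr F_{k,w}$ can be properly learned with confidence $1-\delta$ in time*

$$(n\ln(2/\delta))^{O(1)}\exp(O(N^w\ln N)).$$

Thus, assuming randomized ETH, the time needed to learn $\mathscr F_{k,w}$ properly to error $1/n$ under the uniform distribution is $n^{(\log n)^{w-1+o(1)}}$ for all $k,w\ge2$. The reduction also nearly determines the complexity of a circuit recognition problem.

**THEOREM 3.** *Fix $k,w\ge2$. Whether a truth table on $n$ variables belongs to $\mathscr F_{k,w}$ can be decided in time $2^{O(n^w)}$. Under ETH it cannot be decided in time $2^{o(n^w/\log n)}$. The same holds for deciding whether it is the OR of two $w$-CNF formulas.*

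The lower bounds use small $\varepsilon$ and allow the hypothesis only $k$ formulas of width $w$. We prove no lower bound for constant $\varepsilon$, or for hypotheses with more than $k$ formulas.

The closest earlier lower bound that we know for the uniform distribution is due to Feldman (2009). It concerns learning DNF with no more terms than the target has, and it rests on the hardness of minimizing DNF from a truth table (see also Allender *et al.*, 2008). There the number of terms grows, whereas here both the number of formulas and their width are constant. The superpolynomial bounds that Koch *et al.* (2023) and Bshouty (2023) derive from ETH concern other classes, under distributions built by the reduction.

For the OR of two 2-CNF formulas with only negative literals, NP-hardness alone is implicit in the Monochromatic Triangle problem (Garey and Johnson, 1979, problem GT6). The function that accepts the empty set, the vertices, and the edges of a graph has this form exactly when the graph is the union of two triangle-free graphs. This gives no bound for the uniform distribution, where exact identification may require $\varepsilon=2^{-n}$ and so allows the learner time $2^{O(n)}$. We need a problem on $n$ variables that takes far longer than $2^{O(n)}$.

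We now describe the idea for $w=2$. The variables form two groups, and the unknowns of the hard problem are the $\Theta(n^2)$ pairs $xy$ with one variable from each group. A pair has color $i$ if the clause $\overline{xy}$ belongs to $C_i$ in the target $C_1\vee C_2$. Consider the identities

$$\overline{xx'y}=\overline{xy}\vee\overline{x'y},\qquad \overline{xx'yy'}=\overline{xy}\vee\overline{x'y'}=\overline{xy'}\vee\overline{x'y}.$$

The first lets us demand that two neighboring pairs have different colors. The second lets us demand that some diagonal of a square has two different colors. In neither case does the function reveal which choice was made. So the reduction can evaluate the target everywhere without knowing a solution.

Two lemmas carry out this plan. The Routing Lemma (Lemma 4) expresses a 3-CNF formula with $\Theta(n^w/\log n)$ clauses by demands of these two kinds. It uses a permutation network, as is customary in such reductions (Polishchuk and Spielman, 1994; Curticapean *et al.*, 2025). The Decoding Lemma (Lemma 6) recovers a solution from any representation $g(C_1,C_2)$, whatever $g$ is and whatever signs the literals have. Sections 3 and 4 give the reduction and its correctness, and Section 5 gives the algorithm.

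## 2. PRELIMINARIES

We identify a vector in $\{0,1\}^n$ with the set of variables that it makes 1. Its *weight* is the size of this set. Clauses are not tautologies, and TRUE and FALSE count as CNF formulas. Constants may depend on $k$ and $w$.

For a distribution $D$ and a Boolean function $f$, let $D(f)$ be the probability that $f=1$.

**DEFINITION 1.** An algorithm *properly learns* $\mathscr F_{k,w}$ under $D$ if, given $n$ and $0<\varepsilon,\delta<1$, and given access to a target $f\in\mathscr F_{k,w}$, it outputs with probability at least $1-\delta$ a representation $h=g(C_1,\dots,C_k)$ in $\mathscr F_{k,w}$ with $D(f\oplus h)<\varepsilon$.

In Theorem 2, access means examples $(v,f(v))$ with $v$ drawn from $D$. In Theorem 1 we take $\delta=1/3$. There we also allow membership queries and the separate oracles for positive and negative examples used by Sakai *et al.*

**DEFINITION 2** (Sakai *et al.*, 1999). For $0<p\le1$, a distribution $D$ is *$p$-smooth* if $D(v)\ge pD(v')$ whenever $v$ and $v'$ differ in one bit.

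**LEMMA 1.** *Let $D$ be $p$-smooth and let $q=p/(1+p)$.*

(i) *Given the values of any set of other variables, a literal is false with probability at least $q$.*

(ii) *For every event $A$ and vector $z$, $\Pr_{v\sim D}[v\oplus z\in A]\le p^{-|z|}D(A)$.*

(iii) *Replacing a fixed set of coordinates by independent uniform bits gives a $p$-smooth distribution.*

*Proof.* Summing the defining inequality over some coordinates shows that marginals of $D$ are $p$-smooth. This gives (i) and (iii). Applying the inequality $|z|$ times gives (ii). ∎

By the sparsification theorem of Impagliazzo *et al.* (2001), ETH may be stated as follows: for some $\lambda>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\lambda m})$. Randomized ETH says the same of bounded-error algorithms.

We close the section with two known tools. A *$q$-random set* contains each element of a finite ground set independently with probability $q$.

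**LEMMA 2** (Beneš, 1964; Waksman, 1968). *Every permutation of $\{0,1\}^L$ can be written, in time $2^{O(L)}$, as a sequence of $2L$ permutations that change only the bits in positions $1,2,\dots,L,L,\dots,2,1$, respectively.*

**LEMMA 3** (Janson, 1990; Harris, 1960). *Let $W$ be a $q$-random set and $\mathscr P$ a nonempty family of nonempty sets. Put $\Lambda=\sum_{P\in\mathscr P}q^{|P|}$ and $\Delta=\sum q^{|P\cup P'|}$, where the second sum is over ordered intersecting pairs of members, including $P=P'$. Then*

$$\Pr[W\text{ contains no member of }\mathscr P]\le\exp(-\Lambda^2/(2\Delta)).$$

*Furthermore, any two decreasing events $A,B$ satisfy $\Pr[A\cap B]\ge\Pr[A]\Pr[B]$.*

## 3. REDUCTION

Fix $w\ge2$. The Cartesian product $H$ of simple graphs $G_1,\dots,G_w$ has vertices $(u_1,\dots,u_w)$. An edge of $H$ changes one coordinate $u_j$ along an edge of $G_j$. A *square* of $H$ is the product of an edge of $G_1$, an edge of $G_2$, and one vertex of each remaining factor. It has four corners, four sides, and two diagonals.

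**DEFINITION 3.** A *layout* consists of $G_1,\dots,G_w$, a nonempty set $E$ of edges of $H$, and a set $Q$ of pairwise vertex-disjoint squares of $H$. Let $U$ be the set of endpoints of edges in $E$. Every square in $Q$ must have all its corners in $U$ and none of its sides in $E$.

A *solution* is a coloring $\chi:U\to\{1,2\}$ under which every edge in $E$, and at least one diagonal of every square in $Q$, has endpoints of different colors. The *size* of the layout is the total number of vertices and edges of the factors $G_j$.

**LEMMA 4** (Routing Lemma). *From a 3-CNF formula with $m$ clauses, one can construct in polynomial time a layout of size $O((m\log m)^{1/w})$ that has a solution if and only if the formula is satisfiable.*

*Proof.* We may assume that $m$ is large. We first rewrite the formula as $O(m)$ Boolean constraints of the form

$$(y_1\ne y_2)\vee(y_3\ne y_4),\tag{1}$$

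where unknowns may be repeated. In particular, a single inequality is such a constraint.

Take an unknown $o$ and one unknown for each literal, and require complementary literals to differ. For each clause $\ell_1\vee\ell_2\vee\ell_3$, take new unknowns $s,s'$ and require

$$s\ne s',\qquad(\ell_1\ne\ell_2)\vee(\ell_1\ne s),\qquad(\ell_3\ne o)\vee(s'\ne o).$$

Complementing all unknowns preserves the constraints, so we may suppose $o=0$. The three displayed constraints can then be met exactly when some $\ell_i$ is 1.

Repeat constraints until the number of occurrences of unknowns is a power of two, $2^L=\Theta(m)$. Put

$$d=\left\lceil\frac{L+\log_2L}{w}\right\rceil,\qquad d_1=L-(w-1)d,\qquad d_2=\dots=d_w=d.$$

Then $1\le d_1\le d-\log_2L$. An *address* is a string in $\{0,1\}^L$, divided into consecutive blocks of lengths $d_1,\dots,d_w$.

Assign addresses bijectively to occurrences so that the four occurrences in each constraint (1) differ only in the first bits of blocks 1 and 2. These two bits are $00,11,01,10$ for $y_1,y_2,y_3,y_4$, respectively. Let $\sigma$ be a permutation of the addresses with one cycle for each unknown, passing through all its occurrences.

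A *$j$-move* is a permutation of the addresses that acts on each address by doing nothing, flipping the first bit of block $j$, or rotating block $j$ by one place in either direction. We can write $\sigma$ as a sequence of $T=4L$ moves $\pi_0,\dots,\pi_{T-1}$ as follows. Perform the permutations of Lemma 2 in order, keeping the current block rotated so that the bit to be changed comes first. Rotate that block left after each of the first $L$ permutations, and right before each of the last $L$. At the end of each pass through a block, its rotation is restored.

Let $B_j$ be the graph on $\{0,1\}^{d_j}\times\{0,1\}$ with two kinds of edges:

- An edge of the first kind joins $(a,0)$ to $(a',1)$, where $a'$ is $a$, $a$ with its first bit flipped, or $a$ rotated by one place.
- An edge of the second kind joins $(a,0)$ to $(a',0)$, where $a'$ is $a$ with its first bit flipped.

Let $G_1$ be the Cartesian product of $B_1$ with the cycle on $\mathbb Z_{2T}$, and let $G_j=B_j$ for $j\ge2$. These graphs have bounded degree, so their total size is

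$$O(L2^{d_1}+2^d)=O(2^d)=O((m\log m)^{1/w}).$$

Write a vertex of $H$ as $(t,a,\phi)$, where $t\in\mathbb Z_{2T}$, $a$ is an address, and $\phi\in\{0,1\}^w$. Let $\mathbf e_j$ be the $j$th unit vector. For each $0\le r<T$, with $\pi_r$ a $j$-move, and each address $a$, put into $E$ the four edges of the path

$$(2r,a,0),\ (2r,\pi_ra,\mathbf e_j),\ (2r+1,\pi_ra,\mathbf e_j),\ (2r+1,\pi_ra,0),\ (2r+2,\pi_ra,0).$$

These paths visit $4T$ distinct pairs $(t,\phi)$ in cyclic order. Between consecutive pairs, $E$ is a perfect matching of addresses. Hence $E$ is a union of vertex-disjoint cycles, one for each cycle of $\sigma$, and $4T$ steps lead from $(0,a,0)$ to $(0,\sigma a,0)$. Since $4T$ is even, proper 2-colorings of $E$ correspond exactly to assignments to the unknowns, read at the vertices $(0,a,0)$.

For each constraint, put into $Q$ the square formed by its four vertices $(0,a,0)$. These squares are disjoint and have their corners in $U$. Their sides are of the second kind and so are not in $E$. The requirement on the diagonals is precisely (1). ∎

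We next turn a layout into a Boolean function $f$.

**Cells.** Replace every edge of $G_j$ by a path of three edges, and let $V_j$ be the vertex set of the resulting graph. Its vertices are *old* or *new*. The *root* of a new vertex is its unique old neighbor, and an old vertex is its own root. Two adjacent vertices are either a new vertex and its root, or the two new vertices of one edge.

We regard $V_1,\dots,V_w$ as disjoint sets of variables. A *cell* is a set consisting of one variable from each $V_j$. Its *root* is the vertex of $H$ obtained by taking the root in each coordinate. Its *carrier* is the product obtained by keeping each old vertex and replacing each new vertex by the edge of $G_j$ on which it lies.

Thus a vertex of $H$ carries one cell, which we identify with that vertex. An edge carries two cells and a square carries four, one rooted at each endpoint or corner.

**Faces.** For each $j$, add disjoint sets $Y_j$ and $Z_j$ of *guard* variables, with $|Y_j|=2w+1$ and $|Z_j|=2w$. Put $Y=\bigcup_jY_j$ and $Z=\bigcup_jZ_j$. Two distinct variables *conflict* if they are nonadjacent members of the same $V_j$, or if one lies in $V_j$ and the other in $Y_j\cup Z_j$. A *face* is a set of variables with no conflicting pair. A face that contains a guard contains no cell.

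**Obstacles.** There are three kinds of *obstacles*.

1. For $uv\in E$, let $e,e'$ be the cells carried by $uv$ and rooted at $u,v$. The sets $u\cup e$, $e\cup e'$, and $e'\cup v$ are obstacles, called *links*. Each has $w+1$ variables.
2. For a square in $Q$, the union of the four cells that it carries is an obstacle, called its *center*. It has $w+2$ variables.
3. Every set of one variable from $Y$ and $w$ variables from $Z$ is an obstacle.

The target is defined by

$$f(X)=1\iff X\text{ is a face that contains no obstacle.}$$

Its number of variables is linear in the size of the layout, and a formula for it can be written in polynomial time.

## 4. CORRECTNESS

**LEMMA 5.** *If the layout has a solution, then $f$ is the OR of two $w$-CNF formulas with only negative literals.*

*Proof.* Given a solution $\chi$, color certain sets of variables as follows.

- A cell $u\in U$ has color $\chi(u)$.
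- A cell carried by an edge in $E$ and rooted at $u$ has color $3-\chi(u)$.
- In each square in $Q$, choose one diagonal $uv$ with $\chi(u)\ne\chi(v)$. The cells carried by the square and rooted at $u,v$ have colors $\chi(u),\chi(v)$. Its other two cells are uncolored.
- Singletons in $Y$ have color 1, and $w$-element subsets of $Z$ have color 2.

Let $C_i(X)=1$ if $X$ is a face that contains no set of color $i$. Since $w\ge2$, this is a $w$-CNF formula with only negative literals. It suffices to show that a face contains an obstacle exactly when it contains sets of both colors.

By construction, every obstacle contains sets of both colors. Conversely, let a face $X$ contain sets of both colors. If $X$ contains a guard, it contains no cell, so it contains an obstacle of the third kind. Otherwise it contains cells $e,e'$ of different colors. In every coordinate, their vertices are equal or adjacent.

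Suppose first that $e,e'$ have the same root $u$. Exactly one of them, say $e$, is carried by an edge in $E$. Let $j$ be the coordinate that this edge changes. The cell $e'$ is either $u$ or is carried by a square in $Q$ with corner $u$.

If $e'$ had a new vertex in $V_j$, it would equal that of $e$, because distinct new vertices with the same root are not adjacent. The carrier of $e$ would then be a side of the square, which is excluded. So $e'$ contains $u_j$, and $X$ contains the link $e\cup\{u_j\}$.

Suppose next that the roots $u,u'$ differ. Wherever $u_j\ne u'_j$, the cells contain the two new vertices of the edge $u_ju'_j$. Hence each carrier contains both $u$ and $u'$.

If one carrier is an edge, it is $uu'$. The other cannot be a square, since $uu'$ would be one of its sides. So the carriers coincide and $e\cup e'$ is a link. If both carriers are squares, they coincide by disjointness. Then $e,e'$ are the two colored cells of that square, and $e\cup e'$ is its center. ∎

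**LEMMA 6** (Decoding Lemma). *If some $h=g(C_1,C_2)\in\mathscr F_{2,w}$ agrees with $f$ on all vectors of weight at most $3w+1$, then the layout has a solution.*

*Proof.* Suppose a face $X$ without guards falsifies a clause of $C_i$. Let $S\subseteq X$ be the set of variables that occur negated in this clause. We claim that $S$ is a cell.

If not, then $S$ misses some $V_j$, since $|S|\le w$. Choose $Y'\subseteq Y_j$ of size $w+1$ and $Z'\subseteq Z_j$ of size $w$, both avoiding the variables of the clause. For every $W\subseteq Y'\cup Z'$, the set $S\cup W$ is a face of size at most $3w+1$. It contains no cell and falsifies the clause.

Put $P(W)=f(S\cup W)=h(S\cup W)$. As $C_i$ vanishes on all these vectors, either $P$ or $\overline P$ is a $w$-CNF formula. On the other hand,

$$P(W)=0\iff W\cap Y'\ne\emptyset\text{ and }Z'\subseteq W.$$

At a zero of a $w$-CNF formula, at most $w$ single-bit changes can make it true. But $P$ has $w+1$ such changes at $\{y\}\cup Z'$ for $y\in Y'$, and $\overline P$ has $w+1$ at $Z'$. This contradiction proves the claim.

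A clause that negates all variables of a cell has no room for other literals. For a cell $e$, let $\kappa(e)\subseteq\{1,2\}$ be the set of $i$ such that $\bigvee_{x\in e}\bar x$ is a clause of $C_i$. By the claim, there is a Boolean function $\Gamma$ on the subsets of $\{1,2\}$ such that every face $X$ without guards satisfies

$$h(X)=\Gamma\Bigl(\bigcup_{\text{cells }e\subseteq X}\kappa(e)\Bigr).$$

All sets considered below are such faces and have size at most $w+2$. So $h=f$ on them.

A link contains exactly two cells $e,e'$. It is negative, while $e$ and $e'$ are positive. Hence $\kappa(e)$ and $\kappa(e')$ are both proper subsets of their union. They are therefore $\{1\}$ and $\{2\}$ in some order. Since a link exists and $f(\emptyset)=1$, it follows that $\Gamma$ vanishes exactly on $\{1,2\}$.

Every $u\in U$ lies in a link, so we can define $\chi$ by $\kappa(u)=\{\chi(u)\}$. The color changes across each of the three links of an edge in $E$. Thus its endpoints have different colors.

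Consider a square in $Q$. Its center is negative, so it contains cells $e,e'$ with $1\in\kappa(e)$ and $2\in\kappa(e')$. The set $e\cup e'$ is also negative. The center contains no link, since every link has an old vertex in $V_1$ or $V_2$. All its proper subsets are therefore positive. It follows that $e\cup e'$ is the whole center, so the roots $u,u'$ of $e,e'$ form a diagonal.

The face $u\cup e$ contains no center, since it has only one new vertex in $V_1$. A link inside it would belong to a side of the square, so it contains no link either. Hence $u\cup e$ is positive, which forces $\chi(u)=1$. Likewise $\chi(u')=2$. Thus $\chi$ is a solution. ∎

The next lemma passes from two formulas to any constant number.

**LEMMA 7.** *Fix $k,w\ge2$. There are a constant $b$ and a polynomial-time reduction from 3-CNF formulas $\varphi$ with $m$ clauses to formulas $f$ on $n=O((m\log m)^{1/w})$ variables with the following properties.*

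(i) *If $\varphi$ is satisfiable, then $f\in\mathscr F_{k,w}$. For $k=2$, the outer function can be taken to be OR.*

(ii) *If a member of $\mathscr F_{k,w}$ agrees with $f$ on all vectors of weight at most $b$, then $\varphi$ is satisfiable.*

(iii) *The function $f$ takes both values on vectors of weight at most $b$.*

*Proof.* For $k=2$, use Lemmas 4–6. The empty set and any link give (iii).

Let $k\ge3$, and suppose that $f'$ and $b'$ work for $k-1$. On $s$ variables there are at least $2^{\binom sw}$ functions in $\mathscr C_w$, but at most $2^{2^k+k(2s+1)^{w-1}}$ in $\mathscr F_{k,w-1}$. So for some constant $s$ we can fix a $w$-CNF formula $P(z)$ on $s$ fresh variables that is not in $\mathscr F_{k,w-1}$. Neither is its negation. Put

$$f(x,z)=f'(x)\oplus P(z),\qquad b=b'+s.$$

Properties (i) and (iii) are inherited.

Let $h=g(C_1,\dots,C_k)$ agree with $f$ up to weight $b$. If every clause contained an $x$-variable, setting $x=0$ would put $P$ or $\overline P$ in $\mathscr F_{k,w-1}$. Hence some clause contains no $x$-variable. Choose $z_0$ that falsifies it. One of the $k$ formulas then vanishes, so $h(x,z_0)\oplus P(z_0)$ belongs to $\mathscr F_{k-1,w}$. This function agrees with $f'$ up to weight $b'$, which proves (ii). ∎

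*Proof of Theorem 3.* The upper bound is exhaustive search over the $2^{O(n^w)}$ representations. For the lower bound, write out the truth table of the function in Lemma 7 in time $2^{o(m)}$, and note that $n^w/\log n=O(m)$. ∎

*Proof of Theorem 1.* Given $\varphi$, construct $f$ by Lemma 7. Run the supposed learner, within its time bound, with

$$\varepsilon=p^b2^{-\lceil2pn\rceil}.$$

Examples and membership queries are answered by evaluating $f$. Every vector of weight at most $b$ has probability at least $p^b(1+p)^{-n}\ge\varepsilon$. By Lemma 7(iii), positive and negative examples can therefore be produced by rejection sampling, with at most $1/\varepsilon$ expected trials each.

Accept if the output is a representation in $\mathscr F_{k,w}$ that agrees with $f$ on all $O(n^b)$ vectors of weight at most $b$. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $2/3$, since a hypothesis with error below $\varepsilon$ cannot err on any of these vectors. Truncating the simulation at a constant multiple of its expected time bound, and repeating it, gives a worst-case time bound with bounded error.

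For $p=1/n$ we have $\varepsilon=n^{-b}/4$. The procedure is then polynomial, which proves (ii).

For $(\ln n)/n\le p\le1$ we have $1/\varepsilon=2^{O(n)}$ and

$$N=\frac{\ln8+(b+1)\ln(1/p)+\lceil2pn\rceil\ln2}{p}=O(n).$$

Since $x^w/\ln x$ increases for $x\ge2$, this gives $N^w/\ln N=O(m)$, with a constant independent of $p$. The total time is $2^{o(m)+O(cm)}$. For small $c$ this contradicts randomized ETH.

Finally, take $p=1$ and add dummy variables until there are $n'=2^{n+2}$ variables. Learn to error $1/n'$, and fix the dummy variables of the hypothesis uniformly at random. If learning succeeds, the restricted hypothesis has expected error below $2^{-n-2}$. Any nonzero error is at least $2^{-n}$, so it equals $f$ with probability at least $3/4$. Apply the same acceptance test. Again $N=O(n)$ and $(n')^{O(1)}=2^{o(m)}$, which completes the proof of (i). ∎

## 5. LEARNING ALGORITHM

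The algorithm first learns the target improperly. It uses the result to find a small set of variables, and then searches the short representations over that set. The first step is the following standard observation.

**LEMMA 8.** *The class $\mathscr F_{k,w}$ is improperly learnable under every distribution in time polynomial in $n$, $1/\varepsilon$, and $\ln(1/\delta)$.*

*Proof.* Let $f=g(C_1,\dots,C_k)$. List the sets $B\subseteq\{1,\dots,k\}$ in order of decreasing size. For each choice of one clause from every $C_i$ with $i\in B$, add the following rule: if all these clauses are false, output the value of $g$ at the vector whose zeros are exactly $B$.

The first rule that applies to $v$ has $B=\{i\mid C_i(v)=0\}$. So $f$ is a decision list whose conditions are terms of at most $kw$ literals. Such lists are learnable within the stated time (Rivest, 1987). ∎

The next lemma supplies the short representations. Its proof uses the quasi-sunflower argument of Rossman (2014), which Gopalan *et al.* (2013) applied to sparsification under the uniform distribution. We need a single approximation that works for all $p$-smooth distributions. The *length* of a representation is its total number of literal occurrences.

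**LEMMA 9.** *There is a constant $a$ with the following property. For every $f\in\mathscr F_{k,w}$, $0<p\le1$, and $0<\eta<1$, some $f'\in\mathscr F_{k,w}$ of length at most*

$$M(\eta)=\lceil aN(\eta,p)^w\rceil$$

*satisfies $D(f\oplus f')\le\eta$ for every $p$-smooth $D$.*

*Proof.* It suffices to approximate one $w$-CNF formula $C$ to error $\eta/k$. We may assume that its clauses are distinct and nonempty. Order them greedily, choosing $c_i$ among the remaining clauses to maximize

$$\theta_i=\sup_D D(c_1\wedge\dots\wedge c_{i-1}\wedge\overline{c_i}),$$

where $D$ ranges over the $p$-smooth distributions. The greedy choice gives $\theta_1\ge\theta_2\ge\cdots$.

Fix $i$, and put $q=p/(1+p)$ and $r=(i/(w2^w))^{1/w}$. We claim that

$$\theta_i\le2\exp(-rq/2^{w+1}).\tag{2}$$

This is trivial if $rq<1$, so assume $rq\ge1$.

By averaging, some vector falsifies at least $i/2^w$ of the first $i$ clauses. At least $r^w$ of these have the same width $u$. Regard them as sets of literals. No variable occurs in them with both signs.

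Choose a maximal set $K$ with $|K|<u$ that is contained in at least $r^{u-|K|}$ of these clauses. The empty set qualifies, so $K$ exists. Remove $K$ from those clauses that contain it, and call the resulting family $\mathscr P$. With $s=u-|K|$, this family has at least $r^s$ members, each of size $s$.

Every nonempty set $A$ with $|A|\le s$ lies in at most $r^{s-|A|}$ members of $\mathscr P$. This follows from maximality if $|A|<s$, and from distinctness if $|A|=s$. In the notation of Lemma 3, grouping pairs by their intersection gives

$$\Lambda\ge(rq)^s,\qquad\Delta\le\Lambda\,2^s(rq)^{s-1}.$$

So a $q$-random set contains no member of $\mathscr P$ with probability at most $\exp(-rq/2^{w+1})$.

Let $c_j$, $j\le i$, be the last clause that contributes to $\mathscr P$. A $q$-random set fails to contain $c_j\setminus K$ with probability at least $1/2$. By the second part of Lemma 3, it contains no *other* member of $\mathscr P$ with probability at most $2\exp(-rq/2^{w+1})$.

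In the event that defines $\theta_j$, all literals of $K$ are false, and no other member of $\mathscr P$ is entirely false. Condition $D$ on the literals of $K$ being false, and expose the remaining literals one at a time. By Lemma 1(i), the set of false ones can be coupled to contain a $q$-random set. Hence $\theta_j$ satisfies the bound (2), and so does $\theta_i\le\theta_j$.

Since $q\ge p/2$, we have $\theta_i\le2\exp(-2\gamma p\,i^{1/w})$ for a constant $\gamma>0$. Let $C'$ consist of the first $t$ clauses. Splitting according to the first falsified clause, we obtain for every $p$-smooth $D$

$$D(C\oplus C')\le\sum_{i>t}\theta_i\le2e^{-\gamma p\,t^{1/w}}\int_0^\infty e^{-\gamma p\,x^{1/w}}dx=\frac{2\,w!}{(\gamma p)^w}\,e^{-\gamma p\,t^{1/w}}.$$

This is at most $\eta/k$ for some $t=O(N(\eta,p)^w)$. ∎

Now let $D$ be the distribution of the examples. Let $I_j(f)$ be the probability under $D$ that flipping the $j$th bit changes $f$. Lemma 1(ii) gives, for any $f$ and $f'$,

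$$|I_j(f)-I_j(f')|\le(2/p)\,D(f\oplus f').\tag{3}$$

**Algorithm SEARCH.** Put $M=M(\varepsilon/8)$ and $\tau=\varepsilon p^M/(8M)$. Perform each step with failure probability at most $\delta/3$.

1. By Lemma 8, find $\hat f$ with $D(f\oplus\hat f)\le p\tau/16$.
2. From fresh examples, estimate every $I_j(\hat f)$ to within $\tau/8$. Let $R$ be the set of variables whose estimate is at least $3\tau/4$.
3. Let $\mathscr H$ be the set of representations in $\mathscr F_{k,w}$ of length at most $M$ over $R$. From fresh examples, estimate all their errors to within $\varepsilon/8$. Output one with the least estimate.

**LEMMA 10.** *If steps 1 and 2 succeed, then $|R|\le N^{O(1)}$, and $\mathscr H$ contains a hypothesis with error at most $\varepsilon/4$.*

*Proof.* By (3), each estimate is within $\tau/4$ of $I_j(f)$. So $I_j(f)\ge\tau/2$ for variables in $R$, and $I_j(f)<\tau$ for the others.

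Apply Lemma 9 with $\eta=p\tau/8$. By (3), a variable absent from the resulting approximation has $I_j(f)\le\tau/4$. Thus $|R|\le M(p\tau/8)$. This is $N^{O(1)}$, because $1/p\le N$, $M=O(N^w)$, and $\ln(1/\tau)=O(N^w\ln N)$.

Next let $f'$ be the approximation for $\eta=\varepsilon/8$. Let $J$ be the set of its variables outside $R$, so that $|J|\le M$. Draw $v$ from $D$, and independently draw a uniform vector $z$ supported on $J$. By Lemma 1(iii), $v\oplus z$ has a $p$-smooth distribution. Hence

$$\Pr[f'(v\oplus z)\ne f(v\oplus z)]\le\varepsilon/8.$$

For fixed $z$, flip its bits in $v$ one at a time. By Lemma 1(ii), each flip changes $f$ with probability at most $p^{-M}\tau$. Therefore

$$\Pr[f(v\oplus z)\ne f(v)]\le Mp^{-M}\tau=\varepsilon/8.$$

The coordinates of $v\oplus z$ in $J$ are uniform and independent of $v$. By averaging, some fixed assignment to $J$ turns $f'$ into a hypothesis with error at most $\varepsilon/4$. This hypothesis belongs to $\mathscr H$. ∎

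*Proof of Theorem 2.* Halt with an arbitrary hypothesis if $|R|>M(p\tau/8)$, which does not happen when steps 1 and 2 succeed. With probability at least $1-\delta$ all steps succeed, and by Lemma 10 the output then has error at most $\varepsilon/2$.

Both $1/(p\tau)$ and $|\mathscr H|\le(|R|+2)^{O(M)}$ are $\exp(O(N^w\ln N))$. By Lemma 8 and Hoeffding's inequality, the running time is polynomial in these quantities, $n$, and $\ln(2/\delta)$. ∎
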